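# A Short Proof of Information-Theoretic Generalization Bounds for Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learner uses data from several related tasks to choose the hyperparameters of a learning algorithm. Jose and Simeone bounded its average generalization gap in terms of mutual information (MI) and of individual task MI (ITMI), for both separate and joint within-task training and test sets. Their four bounds rest on two incomparable sub-Gaussian assumptions, each with its own decoupling lemma. We observe that both assumptions imply one condition on an averaged cumulant generating function. Under this weaker condition, all four bounds follow, with the original constants, from the nonnegativity of one explicit relative entropy. The proof is self-contained and uses no variational formula, Legendre duality, chain rule, or sub-Gaussian estimate for sample means. We also show that a finiteness proviso, implicit in the original proof for joint sets, cannot be omitted.

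## 1. Introduction

Every learning algorithm depends on choices made before it sees its data, such as an initialization or the center of a regularizer. In *meta-learning*, these choices form a hyperparameter $U$ that is itself learned. In Baxter's model [2], a *meta-learner* selects $U$ from the data $Z^m_{1:N}$ of $N$ random tasks, with $m$ samples per task. A *base-learner* then uses $U$ to fit a model $W$ to a new task. The *meta-generalization gap* is the amount by which the loss on the new task exceeds the loss recorded on the observed ones.

The main result of Jose and Simeone [1, Theorems 1–4] consists of four bounds on the average of this gap. If each task has separate training and test sets, the gap is controlled by the information that $U$ carries about $Z^m_{1:N}$. If the same samples serve both purposes, a second term accounts for the information that $W$ carries about its own training set. Each bound has an MI form and an ITMI form.

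Two kinds of assumption appear in these results. The loss is taken to be sub-Gaussian either for each fixed output of the learner, or under the product of the laws of the output and of one sample. Neither implies the other [1, Section 3.3]. Only the first passes to sample means with a gain of $1/n$ in the variance factor. The proofs therefore branch according to the assumption and to the form of the bound. This paper gives a proof without the branching.

### 1.1. Main Contributions

- In Lemma 1, we show that both assumptions imply one condition, *sub-Gaussianity on average*.
- In Lemma 2, we compare the true law $P$ of a learner's output and its $n$ samples with a law $R$ under which the samples are redrawn independently from a tilted distribution. If $I$ is the MI and $\Delta$ is the average gap, the comparison reads
$$0\le D(P\|R)\le I-\frac{n\Delta^2}{2\sigma^2}.$$
- In Theorems 1 and 2, we obtain all four bounds of [1] from this inequality, under a strictly weaker tail condition.
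- In Section 5.2, we show that the bounds for joint sets can fail when the two average losses being compared are both infinite.

### 1.2. Related Work

MI bounds for a single task originate with Russo and Zou [3] and Xu and Raginsky [4]. The individual sample form, and the splitting of the gap that produces it, are due to Bu, Zou and Veeravalli [5]. These proofs use the Donsker–Varadhan formula, and [1] imports them as its Lemmas A1 and A2. The most elementary earlier proof that we know of the single-task MI bound is by Hellström and Durisi [6, Theorem 1 and Corollary 2]. We compare with it in Section 4.3.

The closest precedent for Lemma 2 is a theorem of Jiao, Han and Weissman [7, Theorem 2]. It bounds the bias of a selection among finitely many measurements through an averaged cumulant generating function, and it extends a result of Russo and Zou on unequal variances. Zhou, Tian and Liu [8] average a cumulant generating function over conditioning samples, and derive several single-task bounds from one lemma. The idea of averaging thus belongs to earlier work. Our observation is that averaging over the learner's output also absorbs the product assumption of [5].

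Comparison with an exponentially tilted law goes back to Kullback [9]. For MI, it is the bound of Barber and Agakov [10] with the energy-based decoder discussed in [11]. Tilted data distributions have also been used to express generalization gaps exactly [12].

In meta-learning, the passage through an intermediate loss is due to Maurer [13]. It is used in [1], and we retain it for joint sets. Later works [14–17] give conditional and one-step bounds, stated in terms of other information measures.

### 1.3. Notation

Logarithms are natural, spaces are standard Borel, and all maps are measurable. We write $D(P\|Q)=\mathbb E_P[\log(dP/dQ)]$ if $P\ll Q$, and $D(P\|Q)=\infty$ otherwise. The MI is $I(Y;X)=D(P_{Y,X}\|P_YP_X)$, and $I(Y;X|T=\tau)$ is the MI under the conditional law given $T=\tau$. A term containing an infinite MI is read as $+\infty$.

## 2. Problem Definition

We first describe a generic learning problem. The two levels of meta-learning will both be instances of it.

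### 2.1. Generalization Gap for Single-Task Learning

A *learning problem* $(Y,X^n,f)$ consists of i.i.d. samples $X^n=(X_1,\dots,X_n)$ with law $P_X$, an output $Y$ jointly distributed with them, and a loss $f(y,x)\in[0,\infty]$. The generalization loss is $\bar f(y)=\mathbb E_{P_X}[f(y,X)]$. The gap is its excess over the training loss,
$$G=\bar f(Y)-\frac1n\sum_{i=1}^n f(Y,X_i).\tag{1}$$

### 2.2. Generalization Gap for Meta-Learning

We use the setting of [1]. Tasks have law $P_T$, task $\tau$ has data distribution $P_{Z|\tau}$, and $l(w,z)\ge0$ is the loss of model $w$ on sample $z$. Let
$$L_g(w|\tau)=\mathbb E_{P_{Z|\tau}}[l(w,Z)],\qquad L_t(w|z^k)=\frac1k\sum_{j=1}^k l(w,z_j).$$
A data set is generated by drawing a task and then $m$ i.i.d. samples from it. Its marginal law is denoted by $P_{Z^m}$.

The meta-learner receives i.i.d. data sets $Z^m_{1:N}=(Z^m_1,\dots,Z^m_N)$ and outputs $U\sim P_{U|Z^m_{1:N}}$. Independently, a new task $T$ and its data set $Z^m=(Z_1,\dots,Z_m)$ are drawn. The base-learner then produces $W$ from $U$ and $Z^m$ in one of two ways.

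#### 2.2.1. Separate Within-Task Training and Test Sets

Each data set is split as $z^m=(z^{m_{\rm tr}},z^{m_{\rm te}})$. The base-learner is a kernel $P_{W|z^{m_{\rm tr}},u}$, and the per-task training loss is
$$L_t^{\rm sep}(u|z^m)=\mathbb E_{P_{W|z^{m_{\rm tr}},u}}\big[L_t(W|z^{m_{\rm te}})\big].$$
The meta-generalization loss $\mathcal L_g^{\rm sep}(u)$ is the mean of $L_g(W|T)$ when the base-learner runs on the new task with hyperparameter $u$. The meta-training loss and the meta-generalization gap are
$$\mathcal L_t^{\rm sep}(u|Z^m_{1:N})=\frac1N\sum_{i=1}^N L_t^{\rm sep}(u|Z_i^m),\qquad 
\Delta\mathcal L^{\rm sep}=\mathcal L_g^{\rm sep}(U)-\mathcal L_t^{\rm sep}(U|Z^m_{1:N}).\tag{2}$$

#### 2.2.2. Joint Within-Task Training and Test Sets

Here the base-learner is a kernel $P_{W|z^m,u}$, and
$$L_t^{\rm joint}(u|z^m)=\mathbb E_{P_{W|z^m,u}}\big[L_t(W|z^m)\big].$$
The quantities $\mathcal L_g^{\rm joint}$, $\mathcal L_t^{\rm joint}$ and $\Delta\mathcal L^{\rm joint}$ are defined as in Section 2.2.1.

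In this case we understand that the average gap is not of the form $\infty-\infty$, that is,
$$\mathbb E[\mathcal L_g^{\rm joint}(U)]\ \text{ and }\ \mathbb E[\mathcal L_t^{\rm joint}(U|Z^m_{1:N})]\ \text{ are not both infinite.}\tag{3}$$
This is implicit in [1], whose proofs subtract average losses. Section 5.2 shows that the bounds for joint sets stated there are false without it.

## 3. Generalization Bounds for Single-Task Learning

This section introduces the common assumption and the one estimate used in the rest of the paper.

### 3.1. Preliminaries

A random variable $V$ with finite mean is $\sigma^2$-sub-Gaussian if $\log\mathbb E[e^{\lambda(V-\mathbb E[V])}]\le\lambda^2\sigma^2/2$ for all $\lambda\in\mathbb R$. For an output $y$ with $\bar f(y)<\infty$, define
$$\Lambda_y(\lambda)=\log\mathbb E_{P_X}\big[e^{\lambda(\bar f(y)-f(y,X))}\big],$$
which is nonnegative by Jensen's inequality.

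**Definition 1.** The loss $f$ is *$\sigma^2$-sub-Gaussian on average* under $(P_Y,P_X)$ if $\bar f(Y)<\infty$ almost surely and
$$\mathbb E[\Lambda_Y(\lambda)]\le\frac{\lambda^2\sigma^2}{2}\qquad\text{for all }\lambda\in\mathbb R.\tag{4}$$

**Lemma 1.** *Each of the following implies that $f$ is $\sigma^2$-sub-Gaussian on average:*

*(a) $f(y,X)$ is $\sigma^2$-sub-Gaussian under $X\sim P_X$ for every $y$;*

*(b) $f(Y,X)$ is $\sigma^2$-sub-Gaussian under $(Y,X)\sim P_YP_X$.*

*Proof.* See Appendix A. ∎

Conditions (a) and (b) are the two kinds of assumption made in [1]. The proofs below use only (4).

### 3.2. MI and Individual Sample Bounds

**Lemma 2.** *If $f$ is $\sigma^2$-sub-Gaussian on average under $(P_Y,P_X)$, then*
$$|\mathbb E[G]|\le\sqrt{\frac{2\sigma^2}{n}I(Y;X^n)}\qquad\text{and}\qquad|\mathbb E[G]|\le\frac1n\sum_{i=1}^n\sqrt{2\sigma^2I(Y;X_i)}.\tag{5}$$
*The gap $G$ is integrable whenever either right-hand side is finite.*

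*Proof.* See Appendix A. ∎

The idea is to imitate the training set knowing only $Y$. If the average gap is positive, the true samples tend to have small loss under $Y$, so the imitation favors such samples. The bound expresses that the relative entropy between the true law and the imitation is nonnegative.

## 4. Generalization Bounds for Meta-Learning

We now apply Lemma 2, first to separate and then to joint within-task sets.

### 4.1. Bounds with Separate Within-Task Training and Test Sets

**Assumption 1.** The loss $L_t^{\rm sep}$ is $\sigma^2$-sub-Gaussian on average under $(P_U,P_{Z^m})$.

**Theorem 1.** *Under Assumption 1,*
$$\big|\mathbb E[\Delta\mathcal L^{\rm sep}]\big|\le\sqrt{\frac{2\sigma^2}{N}I(U;Z^m_{1:N})},\tag{6}$$
$$\big|\mathbb E[\Delta\mathcal L^{\rm sep}]\big|\le\frac1N\sum_{i=1}^N\sqrt{2\sigma^2I(U;Z_i^m)}.\tag{7}$$

*Proof.* See Appendix B. ∎

Theorem 1 of [1] is (6) with $L_t^{\rm sep}$ satisfying (a). Theorem 2 of [1] is (7) with $L_t^{\rm sep}$ satisfying (a) or (b). By Lemma 1, both are special cases.

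### 4.2. Bounds with Joint Within-Task Training and Test Sets

**Assumption 2.** The loss $L_t^{\rm joint}$ is $\sigma^2$-sub-Gaussian on average under $(P_U,P_{Z^m})$. For each task $\tau$, the loss $l$ is $\delta_\tau^2$-sub-Gaussian on average under $(P_{W|T=\tau},P_{Z|\tau})$.

**Theorem 2.** *In the setting of Section 2.2.2, under Assumption 2,*
$$\big|\mathbb E[\Delta\mathcal L^{\rm joint}]\big|\le\sqrt{\frac{2\sigma^2}{N}I(U;Z^m_{1:N})}+\mathbb E_{\tau\sim P_T}\left[\sqrt{\frac{2\delta_\tau^2}{m}I(W;Z^m|T=\tau)}\right],\tag{8}$$
$$\big|\mathbb E[\Delta\mathcal L^{\rm joint}]\big|\le\frac1N\sum_{i=1}^N\sqrt{2\sigma^2I(U;Z^m_i)}+\mathbb E_{\tau\sim P_T}\left[\frac1m\sum_{j=1}^m\sqrt{2\delta_\tau^2I(W;Z_j|T=\tau)}\right].\tag{9}$$

*Proof.* See Appendix C. ∎

As in [1], the hyperparameter $U$ is marginalized out in the task-level MI terms. Theorem 3 of [1] is (8) with both losses satisfying (a). Theorem 4 of [1] is (9) with both satisfying (a) or both satisfying (b). Lemma 1 again covers each case.

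### 4.3. Discussion on the Proof

The table compares the present argument with that of [1], and with the one obtained by carrying the method of [6] over to the four bounds.

| Step | Proof in [1] | Method of [6] | This paper |
|---|---|---|---|
| Conditions (a) and (b) | Two decoupling lemmas | Argument run with two centerings | One condition, by Lemma 1 |
| Passage to $n$ samples | Sub-Gaussianity of the sample mean, under (a) only | The same | The tilted law is a product by construction |
| Change of measure | Donsker–Varadhan formula, inside the cited lemmas | Exponential inequality, then Jensen's inequality | $D(P\Vert R)\ge0$ |
| Final step | Inverse Legendre dual | Discriminant | One value of $\lambda$ |

The main saving comes from the choice of assumption. Condition (b) controls the logarithm of an average over $Y$, which is not additive over samples. For example, if $f(y,x)=y$, the training loss equals $Y$ for every $n$, and its variance factor does not decrease. Condition (4) controls the average of the logarithm. This is exactly the cost of normalizing one tilted sample, so $n$ samples cost $n$ times as much. One computation therefore covers both assumptions and both forms of the bound, and it also gives (6) and (8) under (b).

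All three change-of-measure arguments come from the concavity of the logarithm, and we claim no new inequality of that kind. For (6) alone under (a), the saving over [6] is small. The gain is in the proof of the full result.

## 5. Examples

The following two examples delimit the assumptions.

### 5.1. A Loss with an Unbounded Scale

Let $X$ be a fair bit and $f(y,x)=yx$. Let $Y\ge0$ have a finite second moment, with $\mathbb E[e^{tY}]=\infty$ for all $t>0$. Then
$$\Lambda_y(\lambda)=\log\cosh(\lambda y/2)\le\lambda^2y^2/8,$$
so (4) holds with $\sigma^2=\mathbb E[Y^2]/4$. Condition (a) fails for every finite constant, because the variance $y^2/4$ is unbounded. Condition (b) fails too, because $YX$ has no positive exponential moment under $P_YP_X$. Thus (4) is strictly weaker than requiring one of (a) and (b).

### 5.2. Infinite Average Losses

There is a problem with joint sets in which both losses satisfy (a) and every MI in (8) and (9) is zero. Its gap $\Delta\mathcal L^{\rm joint}$ is nevertheless a bounded random variable with mean $3/4$. Both averages in (3) are infinite. Hence (3) cannot be dropped, either here or in [1, Theorems 3 and 4]. The construction is in Appendix D and plays no part in the proofs.

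## 6. Conclusions

The MI and ITMI bounds of Jose and Simeone follow from one tail condition and one relative entropy computation. With separate within-task sets, the resulting estimate is applied across tasks. With joint sets, it is applied once more within the new task. The constants are unchanged and the tail assumptions are weaker.

## Appendix A. Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** Under (a), average the inequality $\Lambda_y(\lambda)\le\lambda^2\sigma^2/2$ over $y$. Under (b), the mean $\mu=\mathbb E[\bar f(Y)]$ is finite, and
$$\Lambda_y(\lambda)=\lambda(\bar f(y)-\mu)+\log\mathbb E_{P_X}\big[e^{\lambda(\mu-f(y,X))}\big].$$
The first term has mean zero under $P_Y$. Applying Jensen's inequality to the second gives
$$\mathbb E[\Lambda_Y(\lambda)]\le\log\mathbb E_{P_YP_X}\big[e^{\lambda(\mu-f(Y,X))}\big]\le\lambda^2\sigma^2/2.\qquad∎$$

We recall why relative entropy is nonnegative. Let $P\ll R$ be probability measures and $\rho=dP/dR$. Then $\log\rho\ge1-1/\rho$ holds $P$-almost surely, and $\mathbb E_P[1/\rho]=R(\rho>0)\le1$. So under $P$, the variable $\log\rho$ has an integrable negative part and a nonnegative mean.

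**Proof of Lemma 2.** For the first bound, we may assume that $I=I(Y;X^n)$ is finite. We may also assume $\sigma>0$, since the case $\sigma=0$ follows by letting $\sigma\downarrow0$. Let $P$ be the law of $(Y,X^n)$ and let $Q=P_YP_X^{\otimes n}$. Then $\imath=\log(dP/dQ)$ is $P$-integrable with mean $I$.

Fix $\lambda\in\mathbb R$. By (4), $\Lambda_Y(\lambda)$ is integrable. Let $R$ be the law obtained by drawing $Y\sim P_Y$ and then $n$ independent samples from the probability measure
$$e^{\lambda(\bar f(Y)-f(Y,x))-\Lambda_Y(\lambda)}\,P_X(dx).$$
Its density $dR/dQ=e^{n\lambda G-n\Lambda_Y(\lambda)}$ is positive $Q$-almost surely. Hence $P\ll R$ and
$$\log\frac{dP}{dR}=\imath-n\lambda G+n\Lambda_Y(\lambda).\tag{A1}$$
The left-hand side has an integrable negative part, so the choices $\lambda=\pm1$ show that $G$ is $P$-integrable. Put $\Delta=\mathbb E[G]$ and take expectations in (A1) with $\lambda=\Delta/\sigma^2$:
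$$0\le D(P\|R)=I-n\lambda\Delta+n\,\mathbb E[\Lambda_Y(\lambda)]\le I-\frac{n\Delta^2}{2\sigma^2}.$$
This is the first bound.

For the second, apply the first with $n=1$ to each problem $(Y,X_i,f)$, and note that $G$ is the average of their gaps. ∎

## Appendix B. Proof of Theorem 1

Take $f(u,z^m)=L_t^{\rm sep}(u|z^m)$, and run the base-learner on the new task with a fixed $u$. Given $T$, the test samples have law $P_{Z|T}$ and are independent of $W$. Therefore
$$\bar f(u)=\mathbb E[L_t(W|Z^{m_{\rm te}})]=\mathbb E[L_g(W|T)]=\mathcal L_g^{\rm sep}(u).$$
So $\Delta\mathcal L^{\rm sep}$ is the gap (1) of the problem $(U,Z^m_{1:N},f)$, and (5) becomes (6) and (7). ∎

## Appendix C. Proof of Theorem 2

Write the right-hand side of (8), or of (9), as $\varepsilon+\mathbb E[\varepsilon_T]$, and assume it is finite. Consider the three numbers in $[0,\infty]$
$$A=\mathbb E[\mathcal L_t^{\rm joint}(U|Z^m_{1:N})],\qquad B=\mathbb E[L_t(W|Z^m)],\qquad C=\mathbb E[L_g(W|T)]=\mathbb E[\mathcal L_g^{\rm joint}(U)].$$

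The problem $(U,Z^m_{1:N},L_t^{\rm joint})$ has average training loss $A$. Its average generalization loss is $B$, because $Z^m$ has law $P_{Z^m}$ and is independent of $U$. Lemma 2 gives
$$A\le B+\varepsilon,\qquad B\le A+\varepsilon.$$

Given $T=\tau$, the triple $(W,Z^m,l)$ is a learning problem. By Lemma 2, each of $\mathbb E[L_t(W|Z^m)\mid T=\tau]$ and $\mathbb E[L_g(W|T)\mid T=\tau]$ is at most the other plus $\varepsilon_\tau$. Integrating these nonnegative quantities over $\tau$ gives
$$B\le C+\mathbb E[\varepsilon_T],\qquad C\le B+\mathbb E[\varepsilon_T].$$

By (3), one of $A$ and $C$ is finite, so all three numbers are finite. Hence
$$\big|\mathbb E[\Delta\mathcal L^{\rm joint}]\big|=|C-A|\le\varepsilon+\mathbb E[\varepsilon_T].\qquad∎$$

## Appendix D. Details of the Example in Section 5.2

Let $m=1$ and $P_T(\tau)=2^{-\tau}$ for $\tau=1,2,\dots$. A sample from task $\tau$ is $Z=(\tau,S)$, where $S$ is a fair bit. The meta-learner ignores its data and outputs $U$ with $P_U(u)=2^{-u}$ for $u=1,2,\dots$.

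Given $u$ and $z=(\tau,s)$, the base-learner draws an integer $V$ as follows:

- if $u=\tau$, then $V$ is uniform on $\{\tau,\tau+1\}$;
- if $u=\tau+1$, then $V=\tau$;
- otherwise, $V=u$.

It outputs the pair $W=(W_0,W_1)\in[0,\infty)^2$ with $W_s=4^u$ and $W_{1-s}=4^V$. The loss is
$$l(w,(\tau,s))=w_s\,\mathbf 1\{|w_0-w_1|\le4^{\tau+1}\}.$$
The indicator equals one for every model that the base-learner produces on task $\tau$.

*Assumptions.* For any $w$, the loss under task $\tau$ takes two equally likely values at distance at most $4^{\tau+1}$. It therefore satisfies (a) with $\delta_\tau=2\cdot4^\tau$. The loss $L_t^{\rm joint}(u|z)=4^u$ does not depend on $z$, so it satisfies (a) for any $\sigma$.

*Information terms.* Clearly $I(U;Z^m_{1:N})=0$. Given $T=\tau$, the pair $(U,V)$ is independent of $S$. Its only off-diagonal values are $(\tau,\tau+1)$ and $(\tau+1,\tau)$, each with probability $2^{-\tau-1}$. The pair is thus exchangeable, so the law of $W$ does not depend on $S$, and $I(W;Z|T=\tau)=0$.

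*Gap.* Since $L_g(W|T)=(4^U+4^V)/2$, the gap at $U=u$ equals
$$\tfrac12\,\mathbb E[4^V-4^u\mid U=u]=\tfrac12\Big(2^{-u-1}\cdot3\cdot4^u-\mathbf 1\{u\ge2\}\,2^{-(u-1)}\cdot3\cdot4^{u-1}\Big)=\tfrac32\,\mathbf 1\{u=1\}.$$
Its mean is $3/4$, whereas the right-hand sides of (8) and (9) vanish. Both averages in (3) are infinite because $\mathbb E[4^U]=\infty$.
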